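# Sharp Stability Thresholds and a Logarithmic Modulus of Continuity for an Inertial Proximal-Gradient Penalization Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial proximal-gradient penalization scheme of Boţ, Csetnek and Nimana selects, as its weak limit, one solution of a convex bilevel problem. We ask how this solution depends on the starting points. We assume the subdifferential sum formula and the Attouch–Czarnecki condition. The inertial parameter is $\alpha\in(0,1)$, the step sizes $\lambda_n\asymp n^{-q}$, $\frac12<q<1$, decrease regularly, and the penalization parameters are $\gamma/\lambda_n$. Here $\mu:=\gamma L_g<2(1-\alpha)$, where $L_g$ is the Lipschitz constant of the gradient of the penalty function. We show that the dependence is Lipschitz continuous for all problems if and only if $\mu\le 2(1-3\alpha)$. For problems without a nonsmooth term, the threshold is $2(1-\alpha)^2/(1+\alpha)$. In the whole parameter range, the selected solution has modulus of continuity $O(1/\ln(1/\delta))$ on bounded sets. Above the thresholds, no modulus of smaller order is valid for all problems, even in $\mathbb R^5$.

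**Keywords** Proximal-gradient algorithm · Inertial algorithm · Penalization · Stability · Modulus of continuity

**Mathematics Subject Classification (2020)** 47H05 · 65K05 · 90C25 · 90C31

## 1 Introduction and Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The functions $h,g:\mathcal H\to\mathbb R$ are convex and differentiable, and their gradients are Lipschitz continuous with constants $L_h,L_g>0$. We suppose that $\min g=0$ and that the problem

$$\min_{x\in M}\ f(x)+h(x),\qquad M:=\arg\min g,\tag{1}$$

has a nonempty solution set $\mathcal S$.

Following Attouch and Czarnecki [3], many methods for (1) take a single step on $f+h+\beta_ng$ for each value of a growing parameter $\beta_n$; see [4, 7–10, 17, 18]. We study the following scheme, due to Boţ, Csetnek and Nimana [9].

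**Algorithm 1**
*Initialization:* Fix $\alpha\in[0,1)$, positive sequences $\{\lambda_n\}_{n=1}^\infty$ and $\{\beta_n\}_{n=1}^\infty$, and points $x_0,x_1\in\mathcal H$.

*Iterative step:* For $n\ge1$, compute
$$x_{n+1}:=\operatorname{prox}_{\lambda_nf}\big(x_n+\alpha(x_n-x_{n-1})-\lambda_n\nabla h(x_n)-\lambda_n\beta_n\nabla g(x_n)\big).$$

We call such a sequence a *run*. Under hypotheses which entail $\lambda_n\beta_nL_g<2(1-\alpha)$, it is proved in [9] that every run converges weakly to a point $T(x_0,x_1)\in\mathcal S$. When (1) has several solutions, the algorithm thus makes a choice. *How stable is this choice with respect to the starting points?*

For $\alpha=0$ and $\lambda_n(L_h+\beta_nL_g)\le2$, every step is nonexpansive, and hence so is $T$. For $\alpha>0$ this argument is lost. The question is of particular interest because [9] admits every $\alpha<1$, whereas the analyses of inertial methods for monotone inclusions in [1, 16, 18] require $\alpha<\frac13$.

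We answer it under Assumption 1 below, in which the step sizes decrease regularly and $\mu=\lambda_n\beta_nL_g$ is constant. This covers the explicit parameters proposed in [9, Remark 2]. The best order of a modulus of continuity of $T$ on bounded sets, valid for all problems in the respective class, is as follows.

| Range of $\mu>0$ | General $f$ | $f=0$ |
|---|---|---|
| $\mu\le2(1-3\alpha)$ | $\delta$ | $\delta$ |
| $2(1-3\alpha)<\mu\le\frac{2(1-\alpha)^2}{1+\alpha}$ | $1/\ln(1/\delta)$ | $\delta$ |
| $\frac{2(1-\alpha)^2}{1+\alpha}<\mu<2(1-\alpha)$ | $1/\ln(1/\delta)$ | $1/\ln(1/\delta)$ |

In particular, there is no intermediate Hölder regime. For $\alpha\ge\frac13$ and general $f$, no reduction of $\mu$ restores Lipschitz stability.

Stability of gradient methods has been studied in learning theory, through nonexpansiveness in [14] and for inertial methods on quadratic functions in [11]. The closest work we know is that of Attia and Koren [2]. They show that two runs of Nesterov's method, whose inertial parameter tends to 1, can separate exponentially fast to a distance of order one. We borrow their idea of placing curvature along a drifting trajectory. With constant inertia the outcome is different: exponential separation occurs, but after $m$ steps it can add only $O(1/m)$ to a fixed multiple of the distance already reached. Unlike the cycles of the heavy-ball method in [13, 15], our examples lie in a parameter range where every run converges.

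The estimates behind the Lipschitz regime are essentially known from monotone inclusions [1, 16] and from the circle criterion [20], and rotations are the familiar obstruction for monotone operators [5]. To our knowledge, the new results are the logarithmic modulus, its optimality, and the exactness of both thresholds for the stability of $T$ on convex minimization problems.

We now fix the notation. The symbols $\iota_M$, $\sigma_M$ and $N_M$ stand for the indicator function, the support function and the normal cone of $M$, and $g^*$ is the conjugate of $g$. For a sequence $\{y_n\}$ we write $\Delta y_n:=y_n-y_{n-1}$ and $\Delta^2y_n:=\Delta y_n-\Delta y_{n-1}$. The letters $C$ and $c$ denote positive constants which may change from line to line.

A convex function $G$ with $L$-Lipschitz gradient satisfies
$$\tfrac1{2L}\|\nabla G(x)-\nabla G(y)\|^2\le G(x)-G(y)-\langle\nabla G(y),x-y\rangle\le\tfrac L2\|x-y\|^2,\tag{2}$$
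so $\nabla G$ is $\frac1L$-cocoercive. If $\Phi$ is proper, convex and lower semicontinuous, its Moreau envelope $G=\min_y\{\Phi(y)+\frac L2\|\cdot-y\|^2\}$ is such a function. It has the same minimum and minimizers as $\Phi$, and $G^*=\Phi^*+\frac1{2L}\|\cdot\|^2$. Moreover, $\nabla G(x)=\xi$ if and only if $\xi\in\partial\Phi(x-\xi/L)$. These facts can be found in [6].

## 2 Technical Lemmas

We work under the following hypotheses.

**Assumption 1**

(I) $\partial(f+\iota_M)=\partial f+N_M$.

(II) $\alpha\in(0,1)$, $\lambda_n\beta_n=\gamma$ for all $n\ge 1$, and $\mu:=\gamma L_g<2(1-\alpha)$.

(III) The sequence $\{\lambda_n\}$ is nonincreasing and, for some $q\in(\frac12,1)$,
$$cn^{-q}\le\lambda_n\le Cn^{-q},\qquad\Delta\lambda_n=O(n^{-q-1}),\qquad\Delta^2\lambda_n=O(n^{-q-2}).$$

(IV) $\sum_{n\ge1}[g^*(p/\beta_n)-\sigma_M(p/\beta_n)]<+\infty$ for every $p\in\operatorname{ran}N_M$.

**Remark 1** Conditions (I) and (IV) are conditions (I) and (V) of [9]. Conditions (II) and (III) exclude the irregular parameter sequences also allowed there. Condition (III) holds for $\beta_n=c_0+c_1n^q$ and $\lambda_n=\gamma/\beta_n$ with $c_0,c_1>0$, which is the form used in [9, Remark 2].

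We set
$$F:=f+h-\min_M(f+h),\quad\Psi_n:=\lambda_nF+\gamma g,\quad G_n:=\lambda_nh+\gamma g,\quad\mu_n:=\mu+\lambda_nL_h.$$
Then $\nabla G_n$ is $\mu_n$-Lipschitz continuous, and the iterative step is equivalent to
$$\alpha\Delta x_n-\Delta x_{n+1}-\nabla G_n(x_n)\in\lambda_n\partial f(x_{n+1}).\tag{3}$$

Let $\kappa:=\frac12(1-\alpha-\frac\mu2)>0$. Fix $n_0\ge2$ such that $\frac{\mu_n}2\le1-\alpha-\kappa$ and $\lambda_n\le2\lambda_{n+1}$ for $n\ge n_0$. For these $n$ and all $y,y'\in\mathcal H$,
$$\langle y-\alpha y',y\rangle-\tfrac{\mu_n}2\|y\|^2\ge\kappa\|y\|^2+\tfrac\alpha2\big(\|y\|^2-\|y'\|^2\big).\tag{4}$$

For a sequence $y=\{y_n\}$ in $\mathcal H$, put
$$H_n(y):=\tfrac{1-\alpha}2\|y_n\|^2+\alpha\langle y_n,\Delta y_n\rangle+\tfrac\alpha2\|\Delta y_n\|^2.$$
Expanding the squares gives
$$\langle\Delta y_{n+1}-\alpha\Delta y_n,y_{n+1}\rangle=H_{n+1}(y)-H_n(y)+\tfrac{1-3\alpha}2\|\Delta y_{n+1}\|^2+\tfrac\alpha2\|\Delta^2y_{n+1}\|^2,\tag{5}$$
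and Young's inequality gives
$$\tfrac{1-\alpha}4\|y_n\|^2-\tfrac1{1-\alpha}\|\Delta y_n\|^2\le H_n(y)\le\|y_n\|^2+\|\Delta y_n\|^2.\tag{6}$$

The first lemma contains the usual descent estimate, written in a frame that moves with an arbitrary velocity $v$.

**Lemma 1** *For every run and every $n\ge1$, the vector*
$$\xi_{n+1}:=\alpha\Delta x_n-\Delta x_{n+1}+\nabla G_n(x_{n+1})-\nabla G_n(x_n)$$
*belongs to $\partial\Psi_n(x_{n+1})$. For $n\ge2$ and $v\in\mathcal H$,*
$$\Psi_n(x_{n+1})-\Psi_n(x_n)\le\langle\xi_{n+1},v\rangle-\langle\Delta x_{n+1}-\alpha\Delta x_n,\Delta x_{n+1}-v\rangle+\tfrac{\mu_n}2\|\Delta x_{n+1}-v\|^2.\tag{7}$$
*For $n\ge1$ and $u\in\mathcal S$,*
$$\Psi_n(x_{n+1})\le-\langle\Delta x_{n+1}-\alpha\Delta x_n,x_{n+1}-u\rangle+\tfrac{\mu_n}2\|\Delta x_{n+1}\|^2.\tag{8}$$

*Proof* The inclusion follows from (3). Let $\zeta:=\nabla G_n(x_{n+1})-\nabla G_n(x_n)$. By (2) and (3),
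$$\Psi_n(x_{n+1})-\Psi_n(x_n)\le\langle\xi_{n+1},\Delta x_{n+1}\rangle-\tfrac1{2\mu_n}\|\zeta\|^2.$$
Write $\Delta x_{n+1}=v+(\Delta x_{n+1}-v)$ and apply Young's inequality to $\langle\zeta,\Delta x_{n+1}-v\rangle$. This gives (7).

From (2) we also obtain
$$G_n(x_{n+1})-G_n(u)\le\langle\nabla G_n(x_n),x_{n+1}-u\rangle+\tfrac{\mu_n}2\|\Delta x_{n+1}\|^2.$$
Adding the subgradient inequality for (3) and using $\Psi_n(u)=0$ gives (8). ∎

The next lemma is a version of the convergence result of [9] with bounds that are uniform in the starting points. For related estimates without inertia, see [7].

**Lemma 2** *Every run converges weakly to a point of $\mathcal S$. For each bounded set $B\subseteq\mathcal H$ there is a constant $C$ such that all runs with $x_0,x_1\in B$ satisfy*
$$\sup_n\|x_n\|\le C,\qquad\sum_{n\ge2}\big(\lambda_n|F(x_n)|+g(x_n)\big)\le C,\qquad\sum_{n\ge1}n\|\Delta x_n\|^2\le C.$$

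*Proof* Let $u\in\mathcal S$. By (I), there is $p\in N_M(u)$ with $F\ge-\langle p,\cdot-u\rangle$. The numbers
$$\pi_n:=\tfrac\gamma2\big[g^*(2p/\beta_n)-\sigma_M(2p/\beta_n)\big]$$
are summable by (IV). They are nonincreasing, since $t\mapsto g^*(tp)-t\sigma_M(p)$ is convex and nonnegative on $[0,\infty)$ and vanishes at $0$. The Fenchel–Young inequality gives $\lambda_nF+\frac\gamma2g\ge-\pi_n$, and therefore
$$\max\big\{\lambda_n|F|,\tfrac\gamma2g\big\}\le\Psi_n+2\pi_n.\tag{9}$$

Put $E_n:=\Psi_n(x_n)+2\pi_n+\frac\alpha2\|\Delta x_n\|^2$. By (III) and (9), there is $K>0$ with $\Psi_{n+1}(x_{n+1})-\Psi_n(x_{n+1})\le\frac KnE_{n+1}$. For $n\ge n_0$, inequality (7) with $v=0$ and (4) yield
$$\big(1-\tfrac Kn\big)E_{n+1}+\kappa\|\Delta x_{n+1}\|^2\le E_n,\tag{10}$$
while (8) and (5) yield
$$\big(1-\tfrac Kn\big)E_{n+1}\le H_n(x-u)-H_{n+1}(x-u)+3\|\Delta x_{n+1}\|^2+2\pi_n.$$

Let $K':=\max\{\frac3\kappa,\frac2{\alpha(1-\alpha)}\}$ and $W_n:=H_n(x-u)+K'E_n$. By (6), $W_n\ge\frac{1-\alpha}4\|x_n-u\|^2$. Combining the last two displays, we find an index $n_1$, independent of the run, such that
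$$W_{n+1}+\tfrac12E_{n+1}\le W_n+2\pi_n\qquad\forall n\ge n_1.$$

Each step of the algorithm is a Lipschitz map, so $x_0,\dots,x_{n_1}$ are bounded uniformly for $x_0,x_1\in B$. The same holds for $F(x_2),\dots,F(x_{n_1})$, by (8) and the affine minorant of $F$. Hence $\|x_n\|\le C$ and $\sum_{n\ge2}E_n\le C$, and $W_n$ converges. With (9), this proves the first two bounds. Multiplying (10) by $n$ gives
$$(n+1)E_{n+1}+\kappa n\|\Delta x_{n+1}\|^2\le nE_n+(K+1)E_{n+1}.$$
This proves the third bound and shows that $E_n=O(1/n)$.

By (9) and (III), $F(x_n)\to0$ and $g(x_n)\to0$, so all weak cluster points lie in $\mathcal S$. Since $W_n$ converges, $\|x_n-u\|$ converges for every $u\in\mathcal S$. These two properties imply weak convergence, by Opial's lemma [6, Lemma 2.39]. ∎

From now on, $\{x_n\}$ and $\{x_n'\}$ are two runs, with subgradients $\xi_n$ and $\xi_n'$ as in Lemma 1. We set
$$e_n:=x_n-x_n',\qquad b_n:=\nabla G_n(x_n)-\nabla G_n(x_n'),\qquad a_{n+1}:=\alpha\Delta e_n-\Delta e_{n+1}-b_n,$$
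and $D_n:=\langle a_{n+1},e_{n+1}\rangle+\langle b_n,e_n\rangle$.

**Lemma 3** *For $n\ge1$ we have $\|e_n\|\le(3+\mu_1)^n\max\{\|e_0\|,\|e_1\|\}$ and*
$$H_{n+1}(e)-H_n(e)\le\big(\tfrac{\mu_n}4-\tfrac{1-3\alpha}2\big)\|\Delta e_{n+1}\|^2-\tfrac\alpha2\|\Delta^2e_{n+1}\|^2.\tag{11}$$
*For $n\ge n_0$ we also have*
$$0\le D_n\le2\big(H_n(e)-H_{n+1}(e)\big)+4\|\Delta e_{n+1}\|^2,\tag{12}$$
$$\langle\xi_{n+1}-\xi_{n+1}',e_{n+1}\rangle\le D_n+2D_{n+1}.\tag{13}$$

*Proof* Proximal maps are nonexpansive, so $\|e_{n+1}\|\le(2+\mu_1)\|e_n\|+\|e_{n-1}\|$. This gives the first claim.

By (3) and the monotonicity of $\partial f$, we have $\langle a_{n+1},e_{n+1}\rangle\ge0$. By cocoercivity, $\|b_n\|^2\le\mu_n\langle b_n,e_n\rangle\le\mu_nD_n$. For $y=e$, the left-hand side of (5) equals $-D_n-\langle b_n,\Delta e_{n+1}\rangle$. It is therefore at most $\frac{\mu_n}4\|\Delta e_{n+1}\|^2$, and also at most $-\frac12D_n+\frac{\mu_n}2\|\Delta e_{n+1}\|^2$. These two bounds give (11) and (12).

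Finally, $\xi_{n+1}-\xi_{n+1}'=a_{n+1}+\nabla G_n(x_{n+1})-\nabla G_n(x_{n+1}')$. Since $2G_{n+1}-G_n$ is convex for $n\ge n_0$, (13) follows. ∎

Lemma 2 gives only $\sum_{n>m}\|\Delta e_n\|^2=O(1/m)$. The following improvement is the main step of the paper. Its proof tests both runs against one average of their *future* iterates, a device akin to the noncausal multipliers of Zames and Falb [21].

**Lemma 4** *For each bounded set $B\subseteq\mathcal H$ there is a constant $C$ such that any two runs starting in $B$ satisfy*
$$\sum_{n>2m}\|\Delta e_n\|^2\le C\max_{n\le2m}\|e_n\|^2+\frac C{m^2}\qquad\forall m\ge n_0.$$

*Proof* Let $\varepsilon:=\kappa/24$ and $\theta:=\varepsilon/(1+\varepsilon)$. For a sequence $\{y_n\}$ of at most polynomial growth, define $\hat y_n:=\theta\sum_{j\ge0}(1-\theta)^jy_{n+j}$. From $\hat y_n=\theta y_n+(1-\theta)\hat y_{n+1}$ we obtain
$$\Delta\hat y_{n+1}=\varepsilon(\hat y_n-y_n),\qquad\Delta y_{n+1}-\varepsilon(\hat y_{n+1}-y_{n+1})=-\tfrac1\theta\Delta^2\hat y_{n+2}.\tag{14}$$

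We apply this, for $n\ge2$, to
$$z_n:=\tfrac12(x_n+x_n'),\qquad F_n:=\tfrac12\big(F(x_n)+F(x_n')\big),\qquad g_n:=\tfrac12\big(g(x_n)+g(x_n')\big).$$
Since $\lambda_n\le C(1+j)\lambda_{n+j}$, Lemma 2 yields
$$\sum_{n\ge2}\big(\lambda_n|\hat F_n|+\hat g_n\big)\le C.\tag{15}$$
By convexity and lower semicontinuity, $F(\hat z_n)\le\hat F_n$ and $g(\hat z_n)\le\hat g_n$.

Put $v_n:=\varepsilon(\hat z_n-z_n)=\Delta\hat z_{n+1}$ and $U_n:=\Delta z_n-v_n$. By (14), $v_n-v_{n+1}=\theta U_{n+1}$.

*Step 1: a pointwise inequality.* Let $n\ge n_0$. To (7) with $v=v_{n+1}$ we add the subgradient inequality
$$\varepsilon\big(\Psi_n(x_{n+1})-\Psi_n(\hat z_{n+1})\big)\le\varepsilon\langle\xi_{n+1},x_{n+1}-\hat z_{n+1}\rangle.$$
The terms containing $\xi_{n+1}$ add up to $\frac\varepsilon2\langle\xi_{n+1},e_{n+1}\rangle$. We do the same for the second run and average the two results. The terms mixing $z$ and $e$ cancel, because the runs are $z\pm e/2$. Using (13) and (14), we get
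$$\mathcal A_n+\tfrac14\mathcal B_n\le\tfrac\varepsilon4(D_n+2D_{n+1})+R_n,$$
where
$$\begin{aligned}
\mathcal A_n&:=\langle\Delta z_{n+1}-\alpha\Delta z_n,U_{n+1}\rangle-\tfrac{\mu_n}2\|U_{n+1}\|^2,\\
\mathcal B_n&:=\langle\Delta e_{n+1}-\alpha\Delta e_n,\Delta e_{n+1}\rangle-\tfrac{\mu_n}2\|\Delta e_{n+1}\|^2,\\
R_n&:=\tfrac1\theta\big(\lambda_n\Delta^2\hat F_{n+2}+\gamma\Delta^2\hat g_{n+2}\big).
\end{aligned}$$

In $\mathcal A_n$ we substitute $\Delta z=U+v$ and use
$$\langle v_{n+1}-\alpha v_n,U_{n+1}\rangle=\tfrac{1-\alpha}{2\theta}\big(\|v_n\|^2-\|v_{n+1}\|^2\big)-\tfrac{(1+\alpha)\theta}2\|U_{n+1}\|^2.$$
We then apply (4) to $(U_{n+1},U_n)$ and to $(\Delta e_{n+1},\Delta e_n)$. Since $\theta\le\kappa$, it follows that
$$\tfrac\kappa4\|\Delta e_{n+1}\|^2\le J_n-J_{n+1}+\tfrac\varepsilon4(D_n+2D_{n+1})+R_n,\tag{16}$$
with $J_n:=\frac\alpha2\|U_n\|^2+\frac\alpha8\|\Delta e_n\|^2-\frac{1-\alpha}{2\theta}\|v_n\|^2$.

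*Step 2: summation.* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$\chi_n:=\chi(n/m),\qquad\Sigma:=\sum_n\chi_n\|\Delta e_{n+1}\|^2<+\infty.$$
We multiply (16) by $\chi_n$, sum over $n$, and estimate the three resulting terms.

First, $v_n=\theta\sum_{j\ge0}(1-\theta)^j\Delta z_{n+1+j}$. Jensen's inequality and Lemma 2 therefore give $\sum_{n>m}|J_n|\le C/m$. Hence
$$\sum_n\chi_n(J_n-J_{n+1})=\sum_{n>m}(\Delta\chi_n)J_n\le\frac C{m^2}.$$

Second, the weights $\Delta\chi_n$ are nonnegative, sum to one, and vanish unless $m<n\le2m$. Also, $\liminf_nH_n(e)\ge0$ by (6). From $\chi_n\le\chi_{n+1}$, (12) and (6) we obtain
$$\sum_n\chi_n(D_n+2D_{n+1})\le3\sum_n\chi_nD_n\le30\max_{n\le2m}\|e_n\|^2+12\,\Sigma.$$

Third, $|\Delta^2\chi_n|\le C/m^2$ and, by (III), $|\Delta^2(\chi\lambda)_n|\le C\lambda_n/m^2$. The bound (15) justifies shifting the summation indices, and
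$$\theta\sum_n\chi_nR_n=\sum_{n>m}\Big(\Delta^2(\chi\lambda)_n\,\hat F_n+\gamma\,\Delta^2\chi_n\,\hat g_n\Big)\le\frac C{m^2}.$$

Altogether, $\frac\kappa4\Sigma\le3\varepsilon\Sigma+C\max_{n\le2m}\|e_n\|^2+C/m^2$. Since $3\varepsilon=\kappa/8$, the claim follows. ∎

The last two lemmas prepare the examples. The first produces an exponentially growing sequence that is compatible with monotonicity and cocoercivity. Its third coordinate will keep a permanent record of the growth.

**Lemma 5** *Let $\mu>2(1-3\alpha)$. There are $r\in(1,1+\frac\mu2]$ and sequences $\mathbf e_n,\mathbf a_n,\mathbf b_n\in\mathbb R^3$, $n\ge0$, all of norm $O(r^n)$, with the following properties:*

*(i) $\mathbf e_0=\mathbf e_1$ is a unit vector, and $\Delta\mathbf e_{n+1}=\alpha\Delta\mathbf e_n-\mathbf b_n-\mathbf a_{n+1}$ for $n\ge1$;*

*(ii) $\langle\mathbf a_n,\mathbf e_n\rangle\ge0$ and $\langle\mathbf b_n,\mathbf e_n-\mathbf b_n/\mu\rangle\ge0$;*

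*(iii) the third coordinate of $\mathbf a_n$ is zero, that of $\mathbf b_n$ is nonnegative, and that of $\mathbf e_n$ is at most $-cr^n$ for large $n$.*

*If $\mu>2(1-\alpha)^2/(1+\alpha)$, one can take $\mathbf a_n=0$ for all $n$.*

*Proof* We first find $a,b,z\in\mathbb C$ such that
$$(1+a)z=1+\alpha-b-\frac\alpha z,\qquad\operatorname{Re}a\ge0,\qquad\mu\operatorname{Re}b>|b|^2,\qquad1<|z|\le1+\tfrac\mu2.\tag{17}$$
Take $z=e^{i\vartheta}$ and $b=\frac\mu2(1-z)$, so that $b$ lies on the boundary of the disc $\mu\operatorname{Re}b>|b|^2$. The equation in (17) then gives
$$\operatorname{Re}a=(1-\cos\vartheta)\big(\tfrac\mu2-1-\alpha+2\alpha(1+\cos\vartheta)\big),$$
which is positive for small $\vartheta\ne0$. Moving $b$ slightly into the disc and increasing $|z|$ slightly yields (17).

If $\mu>2(1-\alpha)^2/(1+\alpha)$, we instead take $a=0$ and let the equation determine $b$. For $z=e^{i\vartheta}\neq1$ we have $\operatorname{Re}b=(1+\alpha)(1-\cos\vartheta)>0$ and
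$$\frac{|b|^2}{\operatorname{Re}b}=(1+\alpha)(1-\cos\vartheta)+\frac{(1-\alpha)^2}{1+\alpha}(1+\cos\vartheta).$$
This is less than $\mu$ for small $\vartheta$. Again we increase $|z|$ slightly.

Now let $r:=|z|$ and $\eta>0$. Starting from $w_0=w_1=1$ and $t_0=t_1=0$, define
$$(1+a)w_{n+1}=(1+\alpha-b)w_n-\alpha w_{n-1},\qquad\Delta t_{n+1}=\alpha\Delta t_n-\eta|w_n|.$$
The first recurrence has the characteristic roots $z$ and $z'=\alpha/((1+a)z)$, with $|z'|<1$. Since $w_0=w_1\neq0$, the coefficient of $z^n$ in $w_n$ is nonzero. Thus $|w_n|\le Cr^n$, only finitely many $w_n$ vanish, and $|w_n|\ge cr^n$ whenever $w_n\ne0$. Consequently,
$$-C\eta r^n\le t_n\le-\eta|w_{n-1}|\qquad\forall n\ge2,$$
with $C$ independent of $\eta$.

In $\mathbb C\times\mathbb R=\mathbb R^3$, set
$$\mathbf e_n:=(w_n,t_n),\qquad\mathbf a_n:=(aw_n,0),\qquad\mathbf b_n:=(bw_n,\eta|w_n|).$$
Then
$$\langle\mathbf b_n,\mathbf e_n-\mathbf b_n/\mu\rangle\ge\big(\operatorname{Re}b-|b|^2/\mu-C\eta^2\big)|w_n|^2,$$
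which is nonnegative for small $\eta$. The other properties follow directly from the definitions. ∎

Rotating data of this kind need not come from a convex function. The next lemma shows that small multiples of them do, once a drifting coordinate is added.

**Lemma 6** *Let $\{s_n\}_{n\ge1}$ and $\{\rho_n\}_{n\ge1}$ decrease strictly to $0$. Let $p_n,y_n\in\mathbb R^3$ satisfy $\langle p_n,y_n\rangle\ge0$, and let $0\in I_n\subseteq[0,\infty)$. Suppose that*
$$\delta\|p_n\|\le\rho_l-\rho_{l+1},\qquad2\delta\|y_n\|\le s_l-s_{l+1}\tag{18}$$
*for all $n\ge1$, $\delta\in I_n$ and $l\in\{n-1,n\}$ with $l\ge1$. Then there are affine functions $\ell_{n,\delta}$ on $\mathbb R\times\mathbb R^3$, for $n\ge1$ and $\delta\in I_n$, such that:*

*(i) $\nabla\ell_{n,\delta}=(\rho_n,\delta p_n)$, and this vector has norm at most $2\rho_n$;*

*(ii) $\ell_{n,\delta}(0)\le\ell_{n,0}(0)<0$, and $\ell_{n,0}\to0$ pointwise;*

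*(iii) at the point $(s_n,\delta y_n)$, no member of the family exceeds $\ell_{n,\delta}$.*

*Proof* Define
$$\ell_n(s):=\sum_{i\ge n}(\rho_i-\rho_{i+1})\Big(s-\frac{s_i+s_{i+1}}2\Big),\qquad\ell_{n,\delta}(s,y):=\ell_n(s)+\delta\langle p_n,y\rangle-\frac{\delta^2}2\langle p_n,y_n\rangle.$$
Properties (i) and (ii) are immediate.

For (iii), we compare $\ell_{n,\delta}$ with $\ell_{k,\delta'}$. If $k=n$, it suffices to note that $\delta'\delta-\delta'^2/2\le\delta^2/2$. If $k\ne n$, then (18) gives
$$\ell_n(s_n)-\ell_k(s_n)=\sum_{i=\min\{k,n\}}^{\max\{k,n\}-1}(\rho_i-\rho_{i+1})\Big|s_n-\frac{s_i+s_{i+1}}2\Big|\ge|\rho_k-\rho_n|\,\delta\|y_n\|\ge\delta'\|p_k\|\,\delta\|y_n\|.$$
Hence $\ell_{k,\delta'}(s_n,\delta y_n)\le\ell_n(s_n)\le\ell_{n,\delta}(s_n,\delta y_n)$. ∎

## 3 Dependence of the Iterates and of Their Limit on the Starting Points

By weak lower semicontinuity of the norm,
$$\|T(x_0,x_1)-T(x_0',x_1')\|\le\sup_n\|x_n-x_n'\|.$$
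We therefore state the upper bounds for entire runs. In the next two theorems, $\delta:=\max\{\|x_0-x_0'\|,\|x_1-x_1'\|\}$.

**Theorem 1** *Let Assumption 1 hold and let $B\subseteq\mathcal H$ be bounded. There is a constant $C$ such that any two runs starting in $B$ with $0<\delta<1$ satisfy*
$$\sup_n\|x_n-x_n'\|\le\frac C{\ln(1/\delta)}.$$

*Proof* Let $m\ge n_0$. By (12), $H_n(e)\le H_{2m}(e)+2\sum_{k>2m}\|\Delta e_k\|^2$ for $n>2m$. Together with (6) and Lemma 4, this gives
$$\sup_n\|e_n\|\le C\max_{n\le2m}\|e_n\|+\frac Cm.$$
For small $\delta$, choose $m:=\lfloor\ln(1/\delta)/(4\ln(3+\mu_1))\rfloor\ge n_0$. By Lemma 3, the maximum on the right is at most $\sqrt\delta$, and the claim follows. For $\delta$ bounded away from zero, it follows from the uniform boundedness of the runs. ∎

In the next theorem, the square summability of the step sizes allows us to include the thresholds themselves, although $\mu_n>\mu$ for all $n$.

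**Theorem 2** *Let Assumption 1 hold. Suppose that either*

*(a) $\mu\le2(1-3\alpha)$, or*

*(b) $f=0$ and $\mu\le2(1-\alpha)^2/(1+\alpha)$.*

*Then any two runs satisfy $\sup_n\|x_n-x_n'\|\le C\delta$, where $C$ depends only on $L_h$, $L_g$ and the parameters of the algorithm.*

*Proof* We first exhibit a quadratic form $Q_n$ in $(e_n,\Delta e_n)$, comparable to $\|e_n\|^2+\|\Delta e_n\|^2$, and a constant $C_0$ such that
$$Q_{n+1}-Q_n\le-\tfrac\alpha2\|\Delta^2e_{n+1}\|^2+C_0\lambda_n\big(\|\Delta e_{n+1}\|^2+\|\Delta^2e_{n+1}\|^2\big).\tag{19}$$

In case (a) we have $\alpha<\frac13$. We take
$$Q_n:=H_n(e)=\tfrac{1-2\alpha}2\|e_n\|^2+\tfrac\alpha2\|e_n+\Delta e_n\|^2,$$
and (19) follows from (11).

In case (b) we take $Q_n:=\|e_n-\alpha e_{n-1}\|^2+\alpha\|\Delta e_n\|^2$. Now $b_n=\alpha\Delta e_n-\Delta e_{n+1}$, and expanding the squares gives
$$Q_{n+1}-Q_n=-2(1-\alpha)\langle b_n,e_n\rangle+\frac{1+\alpha}{1-\alpha}\big(\|b_n\|^2-\alpha\|\Delta^2e_{n+1}\|^2\big).$$
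Inequality (19) follows from cocoercivity and the bounds
$$\frac{1+\alpha}{1-\alpha}-\frac{2(1-\alpha)}{\mu_n}\le\frac{2L_h\lambda_n}{\mu^2},\qquad\|b_n\|^2\le\|\Delta e_{n+1}\|^2+\|\Delta^2e_{n+1}\|^2.$$

In both cases, let $\tilde Q_n:=Q_n-C_0\lambda_{n-1}\langle e_n,\Delta e_n\rangle$. For $n$ beyond an index independent of the runs, $\tilde Q_n$ is comparable to $Q_n$ and $C_0\lambda_n\le\frac\alpha4$. Since
$$\langle e_{n+1},\Delta e_{n+1}\rangle-\langle e_n,\Delta e_n\rangle=\|\Delta e_{n+1}\|^2+\langle e_n,\Delta^2e_{n+1}\rangle,$$
we obtain from (19), for these $n$,
$$\begin{aligned}
\tilde Q_{n+1}-\tilde Q_n&\le-\tfrac\alpha4\|\Delta^2e_{n+1}\|^2-C_0\lambda_n\langle e_n,\Delta^2e_{n+1}\rangle+C_0(\lambda_{n-1}-\lambda_n)\langle e_n,\Delta e_n\rangle\\
&\le C(\lambda_n^2+\lambda_{n-1}-\lambda_n)\tilde Q_n.
\end{aligned}$$
The coefficients on the right are summable. Lemma 3 controls the finitely many earlier indices, and the claim follows. ∎

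A single construction shows that both theorems are optimal, even for runs started at rest.

**Theorem 3** *Let $L_h,L_g>0$, and let the parameters satisfy (II), (III) and $\mu>2(1-3\alpha)$. Let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(\delta)\ln(1/\delta)\to0$ as $\delta\to0$. Then there is a problem (1) in $\mathbb R^5$ with these Lipschitz constants such that:*

*(i) $f\ge0$ is Lipschitz continuous, $h\ge0$ is quadratic, $\mathcal S\ne\emptyset$, and Assumption 1 holds;*

*(ii) there are points $\bar x^j\to\bar x$, with $\bar x^j\ne\bar x$, for which*
$$\frac{\|T(\bar x^j,\bar x^j)-T(\bar x,\bar x)\|}{\omega(\|\bar x^j-\bar x\|)}\to+\infty.$$

*If $\mu>2(1-\alpha)^2/(1+\alpha)$, one can take $f=0$.*

*Proof* Take $r,\mathbf e_n,\mathbf a_n,\mathbf b_n$ from Lemma 5. For the last assertion, choose $\mathbf a_n=0$, set $\tau_n:=0$ and $f:=0$ below, and omit the estimates that serve only to construct $f$.

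*Step 1: the scalar sequences.* Choose positive integers $N_1<N_2<\cdots$ such that
$$\omega(\delta)\ln(1/\delta)\le4^{-j}\qquad\text{whenever }\delta\le r^{-N_j}.\tag{20}$$
Put $A_j:=2^{-j}/N_j$ and $\phi_i:=1/(1+r^i)$ for $i\in\mathbb Z$. Define
$$\rho_n:=\sum_{j\ge1}A_j\phi_{n-N_j},\qquad\tau_n:=\sum_{j\ge1}\frac{A_j}{\lambda_{N_j}}\phi_{n-N_j}.$$
We have $\sum_{n\ge1}\phi_{n-N}\le CN$ and, as $q<1$, also $\sum_{n\ge1}\lambda_n\phi_{n-N}\le CN\lambda_N$. Hence $\sum_n(\rho_n+\lambda_n\tau_n)<+\infty$, and both sequences decrease strictly to $0$.

Define $s_0=s_1$ and
$$\Delta s_{n+1}=\alpha\Delta s_n-\rho_n-\lambda_n\tau_{n+1},\qquad\tilde s_n:=s_n-\rho_n/\mu.$$
The sequence $\{s_n\}$ decreases to a finite limit, and we choose $s_0$ so that this limit is $0$.

The identity $\phi_i-\phi_{i+1}=(r-1)r^i\phi_i\phi_{i+1}$ shows that $\phi_i-\phi_{i+1}\le\frac\mu2\phi_i$ for all $i$, and that $\phi_i-\phi_{i+1}\ge cr^i$ for $i\le0$. Since $s_l-s_{l+1}\ge\rho_l$, we get $\tilde s_l-\tilde s_{l+1}\ge\rho_l/2$ for all $l\ge1$. Thus $\tilde s_n$ also decreases strictly to $0$. For $1\le l\le N_j$ we have
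$$\rho_l-\rho_{l+1}\ge cA_jr^{l-N_j},\qquad\tau_l-\tau_{l+1}\ge\frac{cA_jr^{l-N_j}}{\lambda_{N_j}},\qquad s_l-s_{l+1}\ge\tilde s_l-\tilde s_{l+1}\ge\frac{A_j}4.\tag{21}$$

Finally, let $\nu_0=\nu_1=0$ and
$$\Delta\nu_{n+1}=\alpha\Delta\nu_n-\mu\nu_n+\lambda_nL_h(1-\nu_n).$$
The quotients $\nu_n/\lambda_n$ obey a linear recurrence whose coefficients tend to those of $y_{n+1}=(1+\alpha-\mu)y_n-\alpha y_{n-1}+L_h$. By (II), both characteristic roots of the latter lie in the open unit disc. Therefore $\nu_n/\lambda_n\to L_h/\mu>0$.

*Step 2: the functions.* For $\varepsilon\in(0,1)$, put
$$\delta_j:=\varepsilon A_jr^{-N_j},\qquad I_n:=\{0\}\cup\{\delta_j:N_j\ge n\},\qquad\lambda_0:=\lambda_1.$$
The vectors $\delta_j\mathbf e_n$, $\delta_j\mathbf a_n$ and $\delta_j\mathbf b_n$ have norm at most $C\varepsilon A_jr^{n-N_j}$. By (21), we can fix $\varepsilon$ so small that Lemma 6 applies with each of
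$$(\tilde s_n,\ \rho_n,\ \mathbf b_n,\ \mathbf e_n-\mathbf b_n/\mu)\qquad\text{and}\qquad(s_n,\ \tau_n,\ \mathbf a_n/\lambda_{n-1},\ \mathbf e_n)$$
in place of $(s_n,\rho_n,p_n,y_n)$. Denote the resulting families by $\ell^g_{n,\delta}$ and $\ell^f_{n,\delta}$.

Write $x=(s,y,\nu)\in\mathbb R\times\mathbb R^3\times\mathbb R$, and let $\mathbf u$ be the fourth coordinate vector of $\mathbb R^5$. The points
$$P_{n,\delta}:=\big(\tilde s_n,\ \delta(\mathbf e_n-\mathbf b_n/\mu),\ 0\big),\qquad n\ge1,\ \delta\in I_n,$$
lie in a ball of some radius $R$ about the origin. Consider the closed convex set
$$Z:=\{x:\|x\|\le R,\ \nu\le0\}-\mathbb R_+\mathbf u.$$
With suprema taken over $n\ge1$ and $\delta\in I_n$, define
$$\Lambda_{n,\delta}(x):=\ell^g_{n,\delta}(s,y)+\mu\nu_n\nu,\qquad\Phi:=\iota_Z+\sup\Lambda_{n,\delta},$$
$$f(x):=\sup\ell^f_{n,\delta}(s,y),\qquad h(x):=\tfrac{L_h}2(\nu-1)^2,\qquad g(x):=\tfrac1\gamma\min_{x'}\big\{\Phi(x')+\tfrac\mu2\|x-x'\|^2\big\}.$$

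By Lemma 6(i)–(ii) and $\nu_n\to0$, the functions $f$ and $\Phi$ are nonnegative and vanish at $0$. Moreover, $f$ is Lipschitz continuous, so (I) holds. The gradient of $g$ is $L_g$-Lipschitz continuous, and $0\in M=\{\Phi=0\}\subseteq\{\nu\le0\}$. It follows that $0\in\mathcal S$.

By Lemma 5(iii), $f$ and $h$ are constant in the direction $\mathbf u$, while $\Lambda_{n,\delta}$, $\Phi$ and $g$ are nondecreasing in that direction.

*Step 3: condition (IV).* We use Robinson's argument for error bounds [19]. Recall that $\ell^g_{k,\delta}(0)\le\ell^g_{k,0}(0)<0$ for every $k$, and that $\nu_k\ge c\lambda_k$ for large $k$. Hence, for a small $\nu_*>0$, the point $x_*:=(0,0,-\nu_*)\in Z$ satisfies
$$\Lambda_{k,\delta}(x_*)\le-c_*\lambda_k\qquad\text{for all }k,\delta$$
with some $c_*>0$. Lemma 6(i), the monotonicity in the direction $\mathbf u$, and the positivity of $\nu_k$ for large $k$ also give $\Lambda_{k,\delta}\le C\rho_k$ on $Z$. Since $\{\rho_k\}$ is decreasing,
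$$\frac{\rho_k}{\lambda_k}\le C\sum_{i\ge k/2}i^{q-1}\rho_i\le C.\tag{22}$$

Let $x=x^\circ-t\mathbf u\in Z$, where $\|x^\circ\|\le R$ and $t\ge0$. Put $\varrho:=\sup_{k,\delta}[\Lambda_{k,\delta}(x)]_+/(c_*\lambda_k)$, which is finite by (22). The point $(x+\varrho(x_*-t\mathbf u))/(1+\varrho)$ lies in $Z$ and makes every $\Lambda_{k,\delta}$ nonpositive. It therefore lies in $M$, and
$$\operatorname{dist}(x,M)\le C_1\sup_{k,\delta}\frac{[\Lambda_{k,\delta}(x)]_+}{\lambda_k},\qquad C_1:=\frac{2R}{c_*}.$$

Now let $0\ne p\in\operatorname{ran}N_M$. Then
$$\Phi^*(\lambda_np)-\sigma_M(\lambda_np)\le\sup_{x\in Z}\big\{\lambda_n\|p\|\operatorname{dist}(x,M)-\Phi(x)\big\}\le\sup_{x\in Z}\,\sup_{k,\delta}\Big(\frac{C_1\|p\|\lambda_n}{\lambda_k}-1\Big)[\Lambda_{k,\delta}(x)]_+.$$
By (III), only indices $k\ge cn$ can contribute a positive term, where the constants now depend on $p$. By (22), the right-hand side is at most $Cn^{-q}\sum_{i\ge cn/2}i^{q-1}\rho_i$. Exchanging the order of summation shows that the sum of these bounds over $n$ is at most $C\sum_i\rho_i<+\infty$. Since
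$$\gamma\big[g^*(p/\beta_n)-\sigma_M(p/\beta_n)\big]=\Phi^*(\lambda_np)-\sigma_M(\lambda_np)+\frac{\lambda_n^2\|p\|^2}{2\mu},$$
condition (IV) holds.

*Step 4: the runs.* Let $x_n^\delta:=(s_n,\delta\mathbf e_n,\nu_n)$. For $\delta\in I_n$, Lemma 6(iii) shows that $(\rho_n,\delta\mathbf b_n,\mu\nu_n)\in\partial\Phi(P_{n,\delta})$. The formula for the gradient of a Moreau envelope then gives
$$\gamma\nabla g(x_n^\delta)=(\rho_n,\delta\mathbf b_n,\mu\nu_n).$$
In the same way, $(\tau_n,\delta\mathbf a_n/\lambda_{n-1},0)\in\partial f(x_n^\delta)$. The recurrences for $s_n$, $\mathbf e_n$ and $\nu_n$ now show that $\{x_n^\delta\}$ satisfies (3) at every index $n$ with $\delta\in I_{n+1}$.

Consequently, the run started at rest at $\bar x:=x_0^0$ is $\{x_n^0\}$, and $T(\bar x,\bar x)=0$. The run started at rest at $\bar x^j:=x_0^{\delta_j}$ coincides with $\{x_n^{\delta_j}\}$ for $n\le N_j$. Note that $\|\bar x^j-\bar x\|=\delta_j$.

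By (3) and the last statement of Step 2, the fourth coordinate $t_n$ of the latter run satisfies $\Delta t_{n+1}\le\alpha\Delta t_n$ for *all* $n\ge1$. Since $\Delta t_1=0$, this coordinate never increases. For large $j$, Lemma 5(iii) thus gives
$$\|T(\bar x^j,\bar x^j)-T(\bar x,\bar x)\|\ge c\,\delta_jr^{N_j}=\frac{c\,\varepsilon\,2^{-j}}{N_j}.$$
On the other hand, (20) gives $\omega(\delta_j)\le4^{-j}/(N_j\ln r)$. The quotient in (ii) therefore tends to $+\infty$. ∎

We end with a remark on the scope of these results.

**Remark 2**

(i) With $\omega(\delta)=(\ln(1/\delta))^{-2}$, Theorem 3 gives one problem and one point at which $T$ is not Hölder continuous with any exponent.

(ii) Given any $\alpha$ and $\gamma$ as in (II), take $\beta_n=c_0+c_1n^q$ and $\lambda_n=\gamma/\beta_n$. In the notation of [9], choose $K=1$, $c=2$ and $\eta_0>0$ with $\mu(1+\eta_0)^2<2$. Conditions (III) and (IV) of that paper then hold for large $c_0$ and small $c_1$. With these parameters, the problems of Theorem 3 satisfy every hypothesis of [9, Theorem 1].

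(iii) Lemma 2 uses (IV) only for twice a multiplier $p$. If $f=h=0$, we may take $p=0$, and Algorithm 1 becomes the heavy-ball method for $g$ with step size $\gamma$, in the parameter range studied in [12]. Theorems 1 and 2(b) then apply to every convex $g$ with an $L_g$-Lipschitz gradient and a minimizer. For $\mu>2(1-\alpha)^2/(1+\alpha)$, deleting the coordinate $\nu$, the set $Z$ and Step 3 from the last proof gives an example with $f=h=0$ in $\mathbb R^4$. The last column of the table in Section 1 thus also describes the classical heavy-ball method.

## 4 Conclusions

For regular power-like step sizes and a constant product $\lambda_n\beta_n$, we have determined how the solution selected by the inertial proximal-gradient penalization scheme depends on the starting points. For every positive inertial parameter, the range of Lipschitz stability is strictly smaller than the range $\mu<2(1-\alpha)$ in which convergence is guaranteed. In the remainder of that range, the selection is still uniformly continuous on bounded sets, with optimal modulus $1/\ln(1/\delta)$. The optimal modulus for the irregular parameter sequences also admitted in [9] is not determined here.
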